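\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{Group-weighted conformal prediction\\ with noisy or private group labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Group-weighted conformal prediction (GWCP) corrects for a shift in the proportions of $K$ groups between the calibration and test data, even when the groups are too numerous for the shift to be estimated well. However, it needs the true group of every calibration point. In this paper, we allow the group labels to be misclassified or privatized. For any known invertible noise channel, we construct a prediction set with distribution-free, finite-sample coverage. We then determine how many calibration points are needed to approach the oracle set, for a uniform target and a bounded likelihood ratio. Under misclassification at any fixed rate below $1/2$, the condition $n\gg K/\log K$ is necessary and sufficient, just as for clean labels. Under $\eps$-local differential privacy, the sample size needed for error $\delta\geq K^{-1/5}$ is, up to constants,
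\[\frac{K\log^2(1/\delta)}{\log K}+\frac{K^2\log^4(1/\delta)}{\sinh^2(\eps/2)\log^3K}.\]
One report per person attains this bound, and no interactive protocol can improve on it.
\end{abstract}

\section{Introduction}\label{sec:intro}
Conformal prediction turns any fitted model into a prediction set with guaranteed coverage, provided that the calibration and test data are exchangeable \citep{vovk}. If the covariate distribution shifts, the guarantee can be restored by weighting each calibration point by a likelihood ratio \citep{tibs}. This ratio is rarely known, and the standard analysis subtracts its estimation error from the coverage.

\citet{bb} showed that this analysis is far too pessimistic when the shift only changes the proportions of $K$ groups. Their method, GWCP, divides the target probability of each group equally among the calibration points in that group. With $n$ points, it loses coverage of order $1/n$ where the standard bound gives $\sqrt{K/n}$. The gain comes from a cancellation: a group that is oversampled by chance is downweighted by exactly the same factor.

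This cancellation requires the true group counts, and \citet{bb} leave open what can be done when group labels are inaccurate or protected for privacy. Consider, for instance, a risk model that should be calibrated on average over diagnoses, using patients among whom some diagnoses are heavily overrepresented. Diagnoses may be miscoded in the records, or patients may disclose them only through randomized response. The analyst then does not know which points belong to a group, how many there are, or whether there are any.

This paper answers the question when the noise mechanism is known. Our results are as follows.
\begin{itemize}
\item \textbf{Validity.} For any known invertible channel, we give a prediction set with coverage at least $1-\alpha$ for every distribution and every number of groups (Theorem~\ref{thm:main}).
\item \textbf{Misclassification.} Take a uniform target and a bounded likelihood ratio. If labels are wrong with probability at most $\eta<1/2$, then the oracle set can be approached exactly when $n\gg K/\log K$, whatever the pattern of errors (Corollary~\ref{cor:mis}). This includes regimes where almost every group is unobserved. For balanced problems with $K\lesssim n/\log^4n$, a refinement has coverage between $1-\alpha$ and $1-\alpha+5/n$ (Theorem~\ref{thm:fine}).
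\item \textbf{Privacy.} We find the sample complexity under local differential privacy up to constants, jointly in the number of groups, the privacy level, the error and the size of the shift (Theorem~\ref{thm:private}). At a fixed privacy level, the largest feasible number of groups falls from $n\log n$ to $\sqrt n\log^{3/2}n$. The lower bound covers all fully interactive protocols.
\end{itemize}
The method rests on writing the GWCP weights as functions that are linear in each group indicator separately, so that unbiased guesses can be substituted for the indicators. The lower bound uses the same property of the likelihood of a private protocol.

\paragraph{Outline of paper.} Section~\ref{sec:background} reviews GWCP and related work. Section~\ref{sec:setting} describes the noise model and the method. Sections~\ref{sec:channel} and~\ref{sec:private} contain the main results, for a given channel and for local privacy respectively. Section~\ref{sec:discussion} discusses limitations, and the remaining proofs are in Appendix~\ref{app}.

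\section{Background: conformal prediction under group-wise shift}\label{sec:background}

\subsection{Group-weighted conformal prediction}
Write $X=(X^0,X^1)$, where $X^0\in[K]$ is the group. The calibration points $(X_i,Y_i)$, $i\in[n]$, are i.i.d.\ from $P$, and the test point $(X_{n+1},Y_{n+1})$ is an independent draw from $Q$. Group $k$ has unknown probability $p_k$ under $P$ and known probability $q_k$ under $Q$. Under both distributions, $(X^1,Y)$ has the same unknown law $\Pi_k$ given $X^0=k$. We fix a pretrained score function $s$ and put
\[S_i=s(X_i,Y_i),\qquad F_k(t)=\PP\{s(X,Y)<t\mid X^0=k\},\qquad F(t)=\sum_kq_kF_k(t).\]

If group $k$ has $n_k$ calibration points, GWCP gives each of them weight $q_k/n_k$. It places the weight of unobserved groups at $+\infty$ and thresholds the score at the weighted $(1-\alpha)$-quantile. When $\min_kp_k\geq8\log n/n$, its coverage is at least
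\begin{equation}\label{eq:bb}1-\alpha-\frac4n\max_k\frac{q_k}{p_k}\end{equation}
\citep{bb}. The uniform target $q_k\equiv1/K$ asks for coverage on average over groups. When the groups are classes, this is called macro-coverage \citep{bdb}.

\subsection{Related work}
\paragraph{Noisy and private labels.} \citet{sesia} and \citet{penso} study conformal prediction when the \emph{response} is noisy or privatized. Here the noise affects the variable that determines the shift, so the target involves dividing by $K$ unknown small probabilities. For a fixed number of groups, inverting the confusion matrix is a classical correction for a misclassified confounder (see \citealp{kuroki}). Under local privacy with $\eps\leq1$, learning a distribution on $[K]$ takes order $K^2/\eps^2$ samples and testing uniformity takes order $K/\eps^2$, even with sequential interaction \citep{acharya}. \citet{butucea} give bounds for the private estimation of power sums.

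\paragraph{Unobserved groups.} With clean labels, \citet{valiant} showed that some properties of a distribution on $[K]$ can be estimated from order $K/\log K$ samples. \citet{wu} obtained the sharp rate for support size by Chebyshev approximation and moment matching, and we use both tools. \citet{zeng} proved that treatment effects with a discrete confounder cannot be estimated consistently when $K\gtrsim n\log n$, and that standard estimators are consistent when $K=o(n)$.

\section{Problem setting: noisy group labels}\label{sec:setting}
The analyst observes the pairs $(Z_i,S_i)$. The report $Z_i$ is drawn from a known channel given $X_i^0$, conditionally independently of $(X^1_i,Y_i)$. We describe the channel by a \emph{decoder} $c(z)\in\mathbb R^K$ and an \emph{envelope} $g(z)\in[0,R]^K$ such that, for each $k$,
\begin{equation}\label{eq:decoder}
\E[c(Z)\mid X^0=k]=\mathbf e_k,\qquad \E[c(Z)c(Z)^\top\mid X^0=k]\preceq\E[\operatorname{diag}g(Z)\mid X^0=k],
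\end{equation}
where $\mathbf e_k$ is the $k$th basis vector. The noise level of group $k$ is $v_k=\E_Pg_k(Z)$. It is unknown, and satisfies $v_k\geq\E_Pc_k(Z)^2\geq p_k^2$. We have two examples in mind.

\begin{itemize}
\item \textbf{Misclassification.} Let $M_{kj}=\PP\{Z=j\mid X^0=k\}$ be an invertible matrix, and suppose that the rows of $M^{-1}$ have $\ell_1$ norm at most $A$. Take $c_k(j)=(M^{-1})_{jk}$ and $g_k=A|c_k|$. By Cauchy--Schwarz, \eqref{eq:decoder} holds with $R=A^2$, and $\sum_kv_k\leq A^2$. If $M_{kk}\geq1-\eta>1/2$ for all $k$, then the Neumann series for $M^{-1}$ allows $A=1/(1-2\eta)$.
\item \textbf{Unary encoding} \citep{wang}. The report consists of $K$ conditionally independent bits. The bit of the true group is $1$ with probability $1/2$, and each other bit is $1$ with probability $\iota=1/(e^\eps+1)$. This report is $\eps$-locally private. Take $c_k(z)=(z_k-\iota)/(1/2-\iota)$ and $g_k=c_k^2$. Then \eqref{eq:decoder} holds with equality, and
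\begin{equation}\label{eq:unary}
v_k=\kappa^{-1}+2p_k,\qquad R=4(1+\kappa^{-1}),\qquad\text{where }\kappa=\sinh^2(\eps/2).
\end{equation}
\end{itemize}

We call a method \emph{valid} if $\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\geq1-\alpha$ for every $P$, where $\alpha\in(0,1)$. Since the set $\mathcal Y$ of all responses is valid, we also need a measure of accuracy. When $F$ is continuous, the oracle set $C^*(x)=\{y:F(s(x,y))\leq1-\alpha\}$ has coverage exactly $1-\alpha$, and we define
\[\err(\widehat C_n)=\PP\big\{Y_{n+1}\in\widehat C_n(X_{n+1})\,\triangle\,C^*(X_{n+1})\big\}.\]
Let $\mathcal P_B$ be the class of distributions $P$ for which $F$ is continuous and $\max_kq_k/p_k\leq B$. This class is used only to measure accuracy. Validity never depends on it.

\subsection{Decoded GWCP}\label{sec:method}
Let $h(z)=\sum_{j=0}^Dh_jz^j$ be a polynomial with $h(1)=1$. Write $H_j=h_j+\dots+h_D$ and $\|h\|_1=\sum_j|h_j|$. Given step sizes $u_k\geq0$ and $D$ consecutive blocks of $N$ points, define
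\begin{equation}\label{eq:Fhat}
\widehat F(t)=\sum_{i=1}^{ND}W_i\one\{S_i<t\},\qquad W_i=H_{\lceil i/N\rceil}\sum_{k=1}^Kq_k\,u_kc_k(Z_i)\prod_{i'<i}\big(1-u_kc_k(Z_{i'})\big).
\end{equation}
The weights may be negative. They can be computed in one pass, with $O(NDK)$ operations.

The method has three parameters: an even integer $D$ with $2\leq D\leq n/2$, a number $L>0$, and $\beta\in(0,1)$. Put $m=\lfloor n/2\rfloor$, $N=\lfloor m/D\rfloor$ and $\ell=\log(2K/\beta)$.
\begin{enumerate}
\item \textbf{Noise levels:} using the last $m$ points as a pilot sample, compute
\begin{equation}\label{eq:vhat}\widehat v_k=\frac2m\Big(R\ell+\sum_{i>n-m}g_k(Z_i)\Big).\end{equation}
\item \textbf{Calibration:} compute \eqref{eq:Fhat} with $u_k=(N\widehat v_k)^{-1/2}$ and
\begin{equation}\label{eq:h}h(z)=\frac{\mathrm{Ch}_{D/2}\big(z\cosh(2L/D)\big)^2}{\cosh^2L},\end{equation}
where $\mathrm{Ch}_d$ is the Chebyshev polynomial satisfying $\mathrm{Ch}_d(\cosh x)=\cosh(dx)$.
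\item \textbf{Prediction:} with $\sigma=2e^{3D/2}\|q\|_2$ and $\tau=1-\alpha+2\sigma+\beta$, return
\begin{equation}\label{eq:set}\widehat C_n(x)=\{y\in\mathcal Y:\widehat F(s(x,y))\leq\tau\}.\end{equation}
If $\tau>1$, return $\mathcal Y$ instead.
\end{enumerate}
For a uniform target with $K\geq2$, we will use the choice
\begin{equation}\label{eq:default}D=2\lceil(\log K)/12\rceil,\qquad\beta=1/K,\qquad\text{so that }\sigma\leq2e^3K^{-1/4}.\end{equation}

\paragraph{Comparing to GWCP.} Suppose that the labels are clean, and take $u_k=1$, $h(z)=z$ and $N=n$ in \eqref{eq:Fhat}. Then $W_i=q_k$ if $i$ is the first point of group $k$, and $W_i=0$ otherwise. Averaging over the orderings of the sample gives exactly the GWCP weight $q_k/n_k$.

The advantage of the form \eqref{eq:Fhat} is that each report enters each product at most once, so decoding introduces no bias. The step sizes stop the noise from accumulating in the products, at the cost of effectively thinning the sample. The polynomial $h$ then extrapolates from the thinned sample to a much larger one. Products of this type are also used for the unbiased estimation of reciprocals in Monte Carlo methods (e.g., \citealp{moka}).

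\subsection{Applying prior results to noisy labels}
Running GWCP on the reported labels can undercover, however large the sample. Take $p=(0.9,0.1)$ and $q=(0.5,0.5)$, with continuous scores that are always larger in group 2, and flip each label with probability $0.1$. Half of the points reported in group 2 then come from group 1. The total weight on the true group 2 tends to $\frac12\cdot\frac12+\frac12\cdot\frac1{82}\approx0.256$, and a nominal $90\%$ set has limiting coverage of about $80\%$.

The bound of \citet{lei} for estimated weights does not resolve the problem. It is small only if the weight given to each point is close, on average, to the true ratio for that point. In this example no function of the report achieves that, even if $p$ is known.

\section{GWCP with a fixed noise channel}\label{sec:channel}

\subsection{Theoretical guarantee}
The role of the group size is now played by the \emph{effective size}
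\[\lambda_k=\frac{mp_k^2}{v_k+R\ell/m}.\]
For clean labels and $np_k\geq\ell$, this is of order $np_k$. For unary encoding with $\eps\leq1$ and $m\geq\ell$, it is of order $n\eps^2p_k^2$.

\begin{theorem}[Coverage with noisy group labels.]\label{thm:main}
For any channel satisfying \eqref{eq:decoder} and any target $q$, the prediction set \eqref{eq:set} is valid. Moreover, if $F$ is continuous, then
\[\err(\widehat C_n)\leq\gamma+5\sigma+2\beta,\qquad\text{where }\gamma=4e^{-2L}+\sum_{k=1}^Kq_k\one\Big\{\lambda_k<\frac{32L^4}{D^3}\Big\}.\]
\end{theorem}

Under \eqref{eq:default}, an effective size of order $L^4/\log^3K$ per group is therefore enough. This can be far smaller than one. The proof starts from the following lemma.

\begin{lemma}\label{lem:moments}
Let $q\in\mathbb R^K$, and let the $u_k\geq0$ be fixed, with $u_kp_k\leq1$ and $NDu_k^2v_k\leq\xi$. Put $z_k=(1-u_kp_k)^N$. Then for every $t$, the function \eqref{eq:Fhat} satisfies
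\[\E\widehat F(t)=\sum_kq_kF_k(t)\big(1-h(z_k)\big),\qquad\Var\widehat F(t)\leq4\|h\|_1^2(e^\xi-1)\|q\|_2^2.\]
\end{lemma}

\begin{proof}
Write $I_i=\one\{S_i<t\}$. Since $Z_i$ and $S_i$ are independent given the group, $\E c_k(Z_i)=p_k$ and $\E[c_k(Z_i)I_i]=p_kF_k(t)$. The contribution of group $k$ to the mean is thus $q_kF_k(t)$ times
\[\sum_{i=1}^{ND}H_{\lceil i/N\rceil}u_kp_k(1-u_kp_k)^{i-1}=\sum_{j=1}^DH_j(z_k^{j-1}-z_k^j)=\sum_{j=0}^Dh_j(1-z_k^j)=1-h(z_k).\]

For the variance, define
\[T_{k,i}=\prod_{i'\leq i}\big(1-u_kc_k(Z_{i'})\big),\qquad G_{k,i}=F_k(t)\sum_{i'=i+1}^{ND}H_{\lceil i'/N\rceil}u_kp_k(1-u_kp_k)^{i'-i-1}.\]
Both $|H_j|$ and $|G_{k,i}|$ are at most $\|h\|_1$. The conditional mean of $\widehat F(t)$ given the first $i$ points is $\sum_{i'\leq i}W_{i'}I_{i'}+\sum_kq_kT_{k,i}G_{k,i}$. The $i$th increment of this martingale is
\begin{equation}\label{eq:increment}
\zeta_i=\sum_kq_ku_kT_{k,i-1}\big(H_{\lceil i/N\rceil}I_i-G_{k,i}\big)c_k(Z_i)
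\end{equation}
minus its conditional mean given the past. Applying \eqref{eq:decoder} conditionally on the past and on $(X_i^0,S_i)$ gives
\[\E[\zeta_i^2\mid\text{past}]\leq4\|h\|_1^2\sum_kq_k^2u_k^2v_kT_{k,i-1}^2.\]
Finally, $\E T_{k,i}^2\leq(1+u_k^2v_k)^i$, and
\[\sum_{i=1}^{ND}u_k^2v_k(1+u_k^2v_k)^{i-1}=(1+u_k^2v_k)^{ND}-1\leq e^\xi-1.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first control the pilot sample. Let $\Sigma=\sum_{i>n-m}g_k(Z_i)/R$ and $\mu=mv_k/R$. On $[0,1]$ we have $e^x\leq1+2x$ and $e^{-x}\leq1-x/2$, so $\E e^{\Sigma}\leq e^{2\mu}$ and $\E e^{-\Sigma}\leq e^{-\mu/2}$. By Markov's inequality, $\mu/2-\ell\leq\Sigma\leq2\mu+\ell$ except with probability $2e^{-\ell}$. Hence
\begin{equation}\label{eq:pilot}v_k\leq\widehat v_k\leq4(v_k+R\ell/m)\quad\text{for all }k,\end{equation}
except with probability at most $2Ke^{-\ell}=\beta$. We condition on a pilot sample satisfying \eqref{eq:pilot}.

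Next we record the properties of \eqref{eq:h}. Put $d=D/2$ and $x=\cosh(L/d)$. The polynomial $\mathrm{Ch}_d$ is bounded by $1$ in absolute value on $[0,1]$ and increases beyond $1$. Therefore $0\leq h\leq h(1)=1$ on $[0,1]$, and $h\leq4e^{-2L}$ on $[0,1/x]$, where $1/x\geq e^{-2L^2/D^2}$. The absolute values of the coefficients of $\mathrm{Ch}_d$ sum to at most $(1+\sqrt2)^d$, and $x^d\leq\cosh L$. Thus $\|h\|_1\leq e^D$.

Lemma~\ref{lem:moments} now applies with $\xi=D$, and gives $\Var\widehat F(t)\leq\sigma^2$. If $\lambda_k\geq32L^4/D^3$, then \eqref{eq:pilot} and $N\geq m/(2D)$ give
\[(Nu_kp_k)^2=\frac{Np_k^2}{\widehat v_k}\geq\frac{\lambda_k}{8D}\geq\frac{4L^4}{D^4},\]
so that $z_k\leq e^{-2L^2/D^2}$ and $h(z_k)\leq4e^{-2L}$. It follows that
\begin{equation}\label{eq:bias}F(t)-\gamma\leq\E\widehat F(t)\leq F(t).\end{equation}
The upper bound holds for every $P$, because $h$ is nonnegative.

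If $\tau>1$, then the coverage is $1$ and the error is $\alpha<2\sigma+\beta$. So assume $\tau\leq1$, and let $U=F(S_{n+1})$. By Chebyshev's inequality, the miscoverage probability given $S_{n+1}$ is at most $\psi(U)$, where $\psi(u)=\min\{1,\sigma^2/(\tau-u)_+^2\}$. This function is nondecreasing, and $U$ is stochastically no larger than a uniform variable. The miscoverage probability is therefore at most
\[\int_0^1\psi(u)\,\mathsf du\leq1-\tau+2\sigma=\alpha-\beta.\]
Adding the probability that \eqref{eq:pilot} fails proves validity.

If $F$ is continuous, then $U$ is uniform and the oracle covers exactly when $U\leq1-\alpha$. The probability that only the oracle covers is at most $\int_0^{1-\alpha}\psi\leq\sigma/2$. By \eqref{eq:bias} and Chebyshev's inequality, the probability that only $\widehat C_n$ covers is at most $(\tau+\gamma-1+\alpha)+2\sigma=\gamma+4\sigma+\beta$. Adding $\beta$ for the pilot sample completes the proof.
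\end{proof}

\subsection{Misclassified labels: a closer look}
Under misclassification, a small group may be swamped by errors from a large one. But since $\sum_kv_k\leq A^2$, few groups can be affected in this way.

\begin{corollary}\label{cor:mis}
Let $q_k\equiv1/K$ with $K\geq2$, and let $B\geq2$. Let $M$ be any confusion matrix with $M_{kk}\geq1-\eta>1/2$, and put $A=1/(1-2\eta)$. There is a universal constant $C$ such that, if $L\geq1$ and $n\geq CABKL^2/\log K$, then the valid set \eqref{eq:set} with the choice \eqref{eq:default} satisfies
\[\sup_{P\in\mathcal P_B}\err(\widehat C_n)\leq C\Big(e^{-2L}+K^{-1/4}+\frac{ABL^2}{\log^2K}\Big).\]
For fixed $\alpha,\eta,B$ and $K\to\infty$, a valid method with vanishing worst-case error on $\mathcal P_B$ exists if and only if $n\log K/K\to\infty$.
\end{corollary}

The set \eqref{eq:set} pays for validity with a margin proportional to the standard deviation of $\widehat F$. When the effective group sizes are polylogarithmic, this margin can be removed, and the $1/n$ precision of \eqref{eq:bb} is recovered.

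\begin{theorem}[Coverage within $5/n$.]\label{thm:fine}
Consider misclassification by any invertible matrix, with $K\leq n$ and $n>2/\alpha$. Put $\ell=\lceil6\log n\rceil$, and let $N,b\geq1$ be integers with $(\ell b+1)N\leq n$. The randomized set constructed in Appendix~\ref{app:fine} is valid. If $F$ is continuous, all $p_k>0$, and $N\geq\ell^3\max_kv_k/p_k^2$, then for a universal constant $C$,
\[1-\alpha\leq\PP\{Y_{n+1}\in\widehat C_n(X_{n+1})\}\leq1-\alpha+\frac5n,\qquad\err(\widehat C_n)\leq C\Big(\frac{\|q\|_2}{\sqrt b}+\frac1n\Big).\]
\end{theorem}

For example, let $q$ be uniform and $1/B\leq Kp_k\leq B$, and let $M$ be doubly stochastic with $M_{kk}\geq1-\eta>1/2$. Then the columns of $M^{-1}$ also have $\ell_1$ norm at most $A=1/(1-2\eta)$, so $v_k/p_k^2\leq A^2B^3K$. For fixed $\eta$ and $B$, the theorem applies to $K$ up to a constant multiple of $n/\log^4n$, with error $O(\log^2n/\sqrt n)$. Both results are proved in Appendix~\ref{app}.

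\subsection{Noisy test group labels}
Suppose now that $q$ is unknown. We instead observe reports $\widetilde Z_1,\dots,\widetilde Z_{\widetilde m}$, sent through the same channel by an independent sample from $Q$. Define
\[\widetilde q=\frac1{\widetilde m}\sum_jc(\widetilde Z_j),\qquad\Gamma=\max_k\E\big[\|g(Z)\|_1\mid X^0=k\big],\qquad\omega=\frac{2e^{3D/2}\|\widetilde q\|_2+\sqrt{\Gamma/\widetilde m}}{\sqrt\beta}.\]
Here $\Gamma\leq A^2$ for misclassification, and $\Gamma=K/\kappa+2$ for unary encoding. By \eqref{eq:decoder}, $\E\|\widetilde q\|_2^2\leq\|q\|_2^2+\Gamma/\widetilde m$.

\begin{corollary}\label{cor:test}
Let $3\beta\leq\alpha$. Compute $\widehat F$ with $\widetilde q$ in place of $q$, and return the set $\{y:\widehat F(s(x,y))\leq1-\alpha+3\beta+\omega\}$. This set is valid for every $q$. If $F$ is continuous, then its error is at most $\gamma+6\beta+2\E\omega$.
\end{corollary}
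The proof is in Appendix~\ref{app:cor}.

\section{GWCP under local privacy}\label{sec:private}
We now let the analyst design the way in which labels are reported. The variables $(X_i^1,Y_i)$ are public, and the score depends only on them. Each person knows their own group and has independent private randomness. They may be questioned any number of times, in any order, and each question may depend on the public data and on all earlier answers.

Collect the factors of the likelihood according to who is speaking, as is standard in communication complexity (e.g., \citealp{baryossef}). Given the data, the transcript then has a density of the form
\begin{equation}\label{eq:protocol}\prod_{i=1}^na_i(X_i^0),\end{equation}
where the nonnegative functions $a_i$ depend on the transcript and the public data. We call any procedure of this form a \emph{protocol}. It is \emph{$\eps$-private} if $a_i(k)\leq e^\eps a_i(k')$ for all $i,k,k'$. The value $\eps=\infty$ imposes no constraint, and so includes clean labels and every fixed channel.

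\subsection{Theoretical guarantee}
Let $q_k\equiv1/K$. So that the score distributions are unrestricted, take $\mathcal Y=\mathbb R$ and $s(x,y)=y$. Let $n^*$ be the smallest $n$ for which some $\eps$-private protocol yields a valid prediction set with $\sup_{P\in\mathcal P_B}\err(\widehat C_n)\leq\delta$. The set may be randomized, and may depend on the true group of the test point.

\begin{theorem}[Sample complexity with private group labels.]\label{thm:private}
There are constants $c_0,C_0,\delta_0>0$, depending only on $\alpha$, such that the following holds. For all $B\geq2$, $\eps\in(0,\infty]$ and $K^{-1/5}\leq\delta\leq\delta_0$,
\[c_0\Psi\leq n^*\leq C_0\Psi,\qquad\text{where }\Psi=\frac{BK\log^2(1/\delta)}{\log K}+\frac{B^2K^2\log^4(1/\delta)}{\sinh^2(\eps/2)\log^3K}.\]
The upper bound is attained, for any score function, by unary encoding and the set \eqref{eq:set}. The lower bound holds even without the requirement of validity.
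\end{theorem}

The hypotheses force $K\geq\delta_0^{-5}$, so throughout the proof we may assume that $K$ is large.

\begin{proof}[Proof of the upper bound]
Use \eqref{eq:default} and $L=\log(1/\delta)$. For $\delta_0$ small, $4e^{-2L}+5\sigma+2\beta\leq\delta$. By Theorem~\ref{thm:main}, it remains to show that $1/\lambda_k\leq D^3/(32L^4)$ for all $k$. If $n$ is a large enough multiple of $\Psi$, then $m\geq\max\{\ell,D\}$. By \eqref{eq:unary} and $p_k\geq1/(BK)$,
\[\frac1{\lambda_k}\leq\frac{5B^2K^2}{\kappa m}+\frac{2BK}m+\frac{4\ell B^2K^2}{m^2}.\]
Since $\ell\asymp D\asymp\log K$ and $L\leq\log K$, each term is at most $D^3/(96L^4)$ when $n/\Psi$ exceeds a suitable constant.
\end{proof}

\subsection{Can any protocol do better?}
We will construct two priors on $P$ that have different oracle sets but nearly the same transcript distribution. The usual moment-matching argument \citep{cai,wu} uses independence across coordinates, which an interactive protocol destroys. We instead change the prior one group at a time.

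Put $\rho=1/(BK)$, and fix $\bar x\geq3$ with $\rho\bar x\leq1/2$. Call $x\in[1,\bar x]^{K-1}$ \emph{regular} if $\sum_kx_k\leq3K/2$. For regular $x$, define $P_x$ as follows, with $X^1$ constant.
\begin{itemize}
\item Each group $k<K$ has mass $\rho$ spread uniformly over $Y\in[0,1]$, and mass $\rho(x_k-1)$ spread uniformly over $Y\in(1,2]$.
\item Group $K$ has all the remaining mass, which is at least $1/4$, spread uniformly over $(1,2]$.
\end{itemize}
Then $P_x\in\mathcal P_B$, and
\begin{equation}\label{eq:f}F(t)=tf(x)\ \text{ for }t\in[0,1],\qquad\text{where }f(x)=\frac1K\sum_{k<K}\frac1{x_k}.\end{equation}
For irregular $x$, set $P_x=P_{(1,\dots,1)}$. Fix an $\eps$-private protocol, and let $\mathcal L_x$ be the joint law of the public data and the transcript under $P_x$.

\begin{lemma}[Changing one group.]\label{lem:one}
Fix $k<K$ and the coordinates $(x_j)_{j\neq k}$, with $\bar x+\sum_{j\neq k}x_j\leq3K/2$. Let $\pi_+$ and $\pi_-$ be distributions on $[1,\bar x]$ whose first $D$ moments agree. Put $J=\min\{16\kappa,\,2/(\rho\bar x)\}$. If $e^4nJ\rho^2\bar x^2\leq D$, then
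\[\mathrm d_{\mathrm{TV}}\Big(\int\mathcal L_x\,\pi_+(\mathsf dx_k),\int\mathcal L_x\,\pi_-(\mathsf dx_k)\Big)\leq e^{-D}.\]
\end{lemma}

\begin{proof}
Let $P_0$ be the distribution with $x_k=\bar x$. Write $P_0(j,y)$ for its density and $\E_0$ for expectation when the data are drawn from it. Let $\mu_j$ be the law of a point in group $j$ with $Y$ uniform on $(1,2]$. Then
\[P_x=P_0+\theta(\mu_k-\mu_K),\qquad\theta=\rho(x_k-\bar x),\qquad|\theta|\leq\rho\bar x.\]
Define
\[r_i=\frac{\one\{Y_i>1\}\,a_i(k)}{\sum_jP_0(j,Y_i)a_i(j)},\qquad r_i'=\frac{\one\{Y_i>1\}\,a_i(K)}{\sum_jP_0(j,Y_i)a_i(j)},\qquad d_i=r_i-r_i'.\]
By \eqref{eq:protocol}, drawing person $i$ from $\mu_k$ or $\mu_K$, in place of $P_0$, multiplies the density of the observations by $r_i$ or $r_i'$ respectively. Both of these laws are dominated by $P_0$. Any product with one factor from $\{1,r_i,r_i'\}$ for each $i$ is therefore a likelihood ratio, and has mean one. Consequently, for all real $t_0,t_1,t_2$,
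\begin{equation}\label{eq:multi}\E_0\prod_{i=1}^n(t_0+t_1r_i+t_2r_i')=(t_0+t_1+t_2)^n.\end{equation}
Similarly, the likelihood ratio of $\mathcal L_x$ is $\prod_i(1+\theta d_i)$, which we expand as $\sum_{j\geq0}E_j\theta^j$.

We claim that $d_i^2\leq J(r_i+r_i')$. Keeping one term of each denominator gives $r_i'\leq4$ and $r_i\leq2/(\rho\bar x)$. Thus $|d_i|\leq2/(\rho\bar x)$, while trivially $|d_i|\leq r_i+r_i'$. Privacy gives two further bounds,
\[|d_i|\leq(e^\eps-1)r_i'\leq4(e^\eps-1),\qquad|d_i|\leq\tanh(\eps/2)(r_i+r_i').\]
Since $(e^\eps-1)\tanh(\eps/2)\leq4\kappa$, multiplying each pair of bounds proves the claim.

For complex $w$, it follows that
\[|1+wd_i|^2\leq1+2\operatorname{Re}(w)(r_i-r_i')+J|w|^2(r_i+r_i').\]
By \eqref{eq:multi}, $\E_0|\sum_jE_jw^j|^2\leq(1+2J|w|^2)^n$. Now average over the circle $|w|=e^2\rho\bar x$. Parseval's identity and the hypothesis on $n$ give
\[\sum_j(e^2\rho\bar x)^{2j}\,\E_0E_j^2\leq e^{2D},\qquad\text{and hence}\qquad(\rho\bar x)^j\,\E_0|E_j|\leq e^{D-2j}.\]
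In the difference of the two mixtures, the terms with $j\leq D$ cancel. The total variation distance is therefore at most $\sum_{j>D}e^{D-2j}\leq e^{-D}$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:priors}, supplies the priors.

\begin{lemma}\label{lem:priors}
Let $D\geq2$ be an integer and let $L\geq1$. There are distributions $\pi_\pm$ on $[1,3+D^2/L^2]$ whose first $D$ moments agree, such that
\[\pi_\pm\{x\neq1\}\leq\frac\alpha8,\qquad\E_{\pi_\pm}x\leq\frac98,\qquad\Delta:=\E_{\pi_+}\frac1x-\E_{\pi_-}\frac1x\geq\frac{\alpha e^{-7L}}{960}.\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:private}]
Take $D=\lceil2\log K\rceil$, $L=\log(1/\delta)/14$ and $\bar x=3+D^2/L^2$. For $\delta_0$ small we have $1\leq L\leq D$, $\bar x\leq4D^2/L^2$ and $\rho\bar x\leq1/2$. Moreover,
\[\frac D{J\rho^2\bar x^2}\geq\max\Big\{\frac{B^2K^2L^4}{256\kappa D^3},\ \frac{BKL^2}{8D}\Big\}.\]
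Thus the condition on $n$ in Lemma~\ref{lem:one} holds for all $n\leq c_0\Psi$, if $c_0$ is small.

Draw the coordinates of $x$ independently, either all from $\pi_+$ or all from $\pi_-$, where $\pi_\pm$ are given by Lemma~\ref{lem:priors}. Pass from one prior to the other by switching one coordinate at a time. At each step, condition on the other coordinates. By Hoeffding's inequality, they violate the hypothesis of Lemma~\ref{lem:one} with probability at most $\exp(-c_1K/\log^4K)$, for a universal $c_1>0$. The two laws of the observations are therefore within total variation distance
\begin{equation}\label{eq:tv}K\big(e^{-D}+\exp(-c_1K/\log^4K)\big)\leq0.1.\end{equation}

Under either prior, call $x$ \emph{typical} if it is regular, at least $(1-\alpha/4)K$ of its coordinates equal $1$, and $f(x)$ is within $\Delta/8$ of its prior mean. We have $\Delta\geq\alpha\sqrt\delta/960\geq\alpha K^{-1/10}/960$. So by Hoeffding's inequality, $x$ is typical with probability at least $0.9$.

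For typical $x$, \eqref{eq:f} shows that the oracle set is $(-\infty,t^*]$, where $t^*=(1-\alpha)/f(x)<1$. The two prior means of $f$ differ by at least $\Delta/2$, and $f\leq1$. Hence the typical values of $t^*$ under the two priors lie in two intervals separated by a gap of at least $2w$, where $w=(1-\alpha)\Delta/8$.

Now take any prediction set, and let $\widehat t$ be a median of the $K$ numbers $\operatorname{Leb}(\widehat C_n(k)\cap[0,1])$. Guess the prior by comparing $\widehat t$ with the midpoint of the gap. By \eqref{eq:tv}, this guess is wrong with probability at least $0.45$ under one of the priors. Under that prior, with probability at least $0.35$, $x$ is typical and $|\widehat t-t^*|\geq w$.

On this event, at least $K/2$ groups satisfy $|\operatorname{Leb}(\widehat C_n(k)\cap[0,1])-t^*|\geq w$. At least $K/4$ of them have $x_k=1$, so that their response is uniform on $[0,1]$. The conditional probability that the test point falls in $\widehat C_n\triangle C^*$ is then at least $w/4$. Averaging over the prior, some $P_x\in\mathcal P_B$ has
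\[\err(\widehat C_n)\geq\frac w{12}\geq10^{-5}\alpha(1-\alpha)\sqrt\delta.\]
This exceeds $\delta$ when $\delta_0$ is small, which completes the proof.
\end{proof}

\subsection{Comparison to existing guarantees}
The first term of $\Psi$ is present even with clean labels. It has the same form as the support size rate of \citet{wu}, and its necessity for fixed $\delta$ parallels the lower bound of \citet{zeng}. The second term is the price of privacy. For fixed $B$ and $\delta$, it dominates unless $e^\eps\gtrsim K/\log^2K$. In particular, no protocol with fixed $\eps$ is uniformly accurate in the regime $K\asymp n$ emphasized by \citet{bb}.

For $\eps\leq1$, the sample complexity $K^2/(\eps^2\log^3K)$ lies between the known rates for testing and for learning \citep{acharya}. So some of the advantage of GWCP survives: near-oracle prediction takes fewer private reports than learning the group proportions, and the saving is exactly of order $\log^3K$.

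\section{Discussion}\label{sec:discussion}
Distribution-free coverage under a group-wise shift does not require true group labels, as long as the noise can be inverted on average. The two sources of noise raised by \citet{bb} have very different costs. Misclassification leaves the feasible number of groups unchanged, while local privacy reduces it to roughly its square root. Our arguments bound the error in estimating $F(t)$ at a fixed $t$, so they also apply to estimating a post-stratified proportion.

The results have several limitations. The channel must be known, and in Section~\ref{sec:channel} its errors must not depend on the response given the group. Optimality is proved only for a uniform target and $\delta\geq K^{-1/5}$. The constants are large, and we have not evaluated the methods numerically. Since $\widehat F$ need not be monotone, the prediction set need not be a sublevel set of the score. Enlarging it to one preserves validity, but our error bounds concern the original set. The most useful next step may be to treat a channel that is itself estimated, for instance from repeated measurements of the group.

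\appendix
\section{Additional results and calculations}\label{app}

\subsection{Additional proofs}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:mis}]
Put $y=mD^3/(64B^2K^2L^4)$. Since $p_k\geq1/(BK)$, the inequality $\lambda_k<32L^4/D^3$ implies $v_k+A^2\ell/m>2y$. The assumption on $n$ ensures $A^2\ell/m\leq y$, so any such group has $v_k>y$. As $\sum_kv_k\leq A^2$, the fraction of such groups is at most $A^2/(Ky)$, which is $O(ABL^2/\log^2K)$. Theorem~\ref{thm:main} and \eqref{eq:default} give the displayed bound.

If $n\log K/K\to\infty$, let $L\to\infty$ slowly. If instead $n\log K/K$ is bounded along a subsequence, apply the lower bound of Theorem~\ref{thm:private} with $\eps=\infty$ and a sufficiently small fixed $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Condition on a pilot sample satisfying \eqref{eq:pilot}, and on $S_{n+1}=t$. Let $\mu\in[0,1]^K$ have entries $F_k(t)(1-h(z_k))$. Given $\widetilde q$, Lemma~\ref{lem:moments} shows that $\widehat F(t)$ has mean $\mu^\top\widetilde q$ and variance at most $4e^{3D}\|\widetilde q\|_2^2$. By \eqref{eq:decoder}, $\mu^\top\widetilde q$ has mean $\mu^\top q\in[F(t)-\gamma,F(t)]$ and variance at most $\Gamma/\widetilde m$.

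Apply Chebyshev's inequality twice, and add the failure probability of the pilot sample. With $U=F(S_{n+1})$, we obtain
\[U-\gamma-\omega\leq\widehat F(S_{n+1})\leq U+\omega\]
except with probability at most $3\beta$. When this holds, miscoverage requires $U>1-\alpha+3\beta$, which has probability at most $\alpha-3\beta$. Disagreement with the oracle requires $0<U-(1-\alpha)\leq3\beta+\gamma+2\omega$. For continuous $F$, the variable $U$ is uniform and independent of $\omega$, which gives the error bound.
\end{proof}

\subsection{A corrected method for coverage within $5/n$}\label{app:fine}
The idea is to include a score $t$ with a probability that is almost exactly a known function of $F(t)$. We estimate that function by a Taylor expansion whose factors come from independent samples, a known bias reduction device (e.g., \citealp{kolt}).

Form $\ell b+1$ disjoint batches of $N$ points. On one batch, compute \eqref{eq:vhat} with $m=N$ and $\ell=\lceil6\log n\rceil$. On each of the others, compute \eqref{eq:Fhat} with $D=1$, $h(z)=z$ and $u_k=(\ell N\widehat v_k)^{-1/2}$. Average these functions in sets of $b$ to obtain $\widehat F_0,\dots,\widehat F_{\ell-1}$. Put
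\[r=\frac{21\|q\|_2}{\sqrt b},\qquad\phi(u)=\frac1{1+\exp\{(u-\tau)/(14r)\}},\]
where $\tau\in\mathbb R$ is chosen so that $\int_0^1\phi=1-\alpha+2/n$. Let $\Delta_j(t)$ be $\widehat F_j(t)-\widehat F_0(t)$, clipped to $[-2r,2r]$. With $V$ an independent uniform variable on $[0,1]$, define
\[\widehat\phi(t)=\sum_{j=0}^{\ell-1}\frac{\phi^{(j)}(\widehat F_0(t))}{j!}\,\Delta_1(t)\cdots\Delta_j(t),\qquad\widehat C_n(x)=\{y:V\leq\widehat\phi(s(x,y))\}.\]

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
The event \eqref{eq:pilot} fails with probability at most $2Ke^{-\ell}\leq1/n$. Condition on a pilot sample satisfying it, and fix $t$. By Lemma~\ref{lem:moments}, the $\widehat F_j(t)$ are i.i.d.\ with variance at most $r^2$ and mean $\bar F(t)=\sum_kq_kF_k(t)(1-z_k)\leq F(t)$.

We first prove a tail bound. Since $\widehat v_k\geq2A^2\ell/N$, we have $u_kA\leq1/\ell$. Using $e^x\leq1+x+x^2$ for $|x|\leq1$,
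\[\E(1-u_kc_k(Z))^\ell\leq\E e^{-\ell u_kc_k(Z)}\leq1+\ell^2u_k^2v_k\leq e^{\ell/N}.\]
Within a batch, $T_{k,i}^\ell e^{-i\ell/N}$ is thus a nonnegative supermartingale. The maximal inequality gives $\PP\{\max_iT_{k,i}>e^2\}\leq e^{-\ell}$.

Now $\widehat F_j(t)-\bar F(t)$ is the sum, over $b$ batches, of the centered increments \eqref{eq:increment} divided by $b$. Here $H_1=1$ and $G_{k,i}\in[0,1]$. Delete each increment for which $\max_kT_{k,i-1}>e^2$. This changes the sum with probability at most $Kbe^{-\ell}$. The remaining martingale has increments bounded by $a=2e^2\|q\|_\infty/(b\ell)$, and total conditional variance at most $v=e^4\|q\|_2^2/(b\ell)$. By the inequality of \citet{freedman}, such a martingale exceeds $\sqrt{2v\ell}+2a\ell/3$ in absolute value with probability at most $2e^{-\ell}$. This threshold is at most $r$, so
\begin{equation}\label{eq:tail}\PP\{|\widehat F_j(t)-\bar F(t)|>r\}\leq(Kb+2)e^{-\ell}\leq2n^{-4}.\end{equation}

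Next, $\operatorname{Re}e^w\geq1/6$ for complex $|w|\leq1$. Hence $|\phi(u+w)|\leq6\phi(u)$ for real $u$ and $|w|\leq14r$, and likewise for $1-\phi$. Cauchy's estimate yields
\[\frac{|\phi^{(j)}(u)|}{j!}(2r)^j\leq6\cdot7^{-j}\min\{\phi(u),1-\phi(u)\},\qquad j\geq1.\]
Summing over $j$ shows that $\widehat\phi(t)\in[0,1]$. So the score $t$ is included with probability $\E\widehat\phi(t)$.

Condition further on $\widehat F_0(t)$, and suppose that it is within $r$ of $\bar F(t)$. The $\Delta_j(t)$ are then i.i.d. By \eqref{eq:tail} and Cauchy--Schwarz, their mean $\mu\in[-2r,2r]$ is within $\sqrt2\,rn^{-2}$ of $\bar F(t)-\widehat F_0(t)$. The conditional mean of $\widehat\phi(t)$ is the Taylor polynomial for $\phi(\widehat F_0(t)+\mu)$, whose remainder is at most $7^{1-\ell}$. Since $|\phi'|\leq1/(56r)$, we conclude that
\begin{equation}\label{eq:incl}|\E\widehat\phi(t)-\phi(\bar F(t))|\leq2n^{-4}+n^{-2}+7^{1-\ell}\leq1/n.\end{equation}
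As $\phi$ is decreasing and $\bar F\leq F$, we have $\E\phi(\bar F(S_{n+1}))\geq\int_0^1\phi$. Allowing for \eqref{eq:incl} and the pilot sample, the coverage is at least $\int_0^1\phi-2/n=1-\alpha$.

Finally, assume that $F$ is continuous and $N\geq\ell^3v_k/p_k^2$ for all $k$. Since $v_k=A\,\E|c_k(Z)|\geq Ap_k$, we also have $N\geq A\ell^2/p_k$. Then \eqref{eq:pilot} gives $\widehat v_k\leq8Np_k^2/\ell^3$, so that $Nu_kp_k\geq\ell/\sqrt8$ and $z_k\leq1/n$. Thus $F-1/n\leq\bar F\leq F$. Because $\int_0^1\{\phi(u-1/n)-\phi(u)\}\,\mathsf du\leq1/n$, the coverage is at most $\int_0^1\phi+3/n=1-\alpha+5/n$. For the same reason,
\[\err(\widehat C_n)\leq\int_0^1\big|\phi(u)-\one\{u\leq1-\alpha\}\big|\,\mathsf du+\frac3n.\]
The $L^1$ distance between $\phi$ and $\one\{u\leq\tau\}$ is $28r\log2\leq20r$. By the choice of $\tau$, the integral above is therefore at most $40r+2/n$.
\end{proof}

\subsection{Constructing the priors}\label{app:priors}
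\begin{proof}[Proof of Lemma~\ref{lem:priors}]
For integers $|i|\leq D$, let $y_i=3+i^2/L^2$ and $b_i=\binom{2D}{D+i}/\binom{2D}D\leq1$. Define a signed measure $\nu$ by
\[\int\varphi\,\mathsf d\nu=\sum_{i=-D}^D(-1)^ib_i\left(\frac{\varphi(1)}{y_i-1}-\frac{\varphi(2)}{y_i-2}+\frac{\varphi(y_i)}{(y_i-1)(y_i-2)}\right).\]
The expression in parentheses is the divided difference of $\varphi$ at $1,2,y_i$. If $\varphi$ is a polynomial of degree at most $D$, it is a polynomial in $i$ of degree below $2D$. The alternating binomial sum then vanishes.

For $\varphi(x)=1/x$, the divided difference is $1/(2y_i)$. For $a>0$, partial fractions and Euler's product give
\[\sum_{i=-D}^D(-1)^ib_i\frac{a^2}{a^2+i^2}=\prod_{j=1}^D\Big(1+\frac{a^2}{j^2}\Big)^{-1}\geq\frac{\pi a}{\sinh\pi a}\geq e^{-\pi a}.\]
Taking $a=\sqrt3L$ yields $\int x^{-1}\,\mathsf d\nu\geq e^{-6L}/6$. On the other hand,
\[\int x\,\mathsf d|\nu|\leq\sum_{i\in\mathbb Z}\frac{9/2}{1+i^2/L^2}\leq\frac92(1+\pi L)\leq20L.\]

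The positive and negative parts $\nu_\pm$ have equal mass. Let $\pi_\pm$ be $\frac\alpha{160L}\nu_\pm$, completed to a probability distribution by an atom at $1$. The two added atoms have the same mass, so the first $D$ moments agree. The bound on $\int x\,\mathsf d|\nu|$ gives the first two inequalities of the lemma. Finally, $\Delta\geq\alpha e^{-6L}/(960L)\geq\alpha e^{-7L}/960$.
\end{proof}

\end{document}
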